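# Sharp Error Bounds for Stable Neural CDEs on Irregular Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural CDE reads a time series through a spline, so its hidden state inherits an interpolation error. For dynamics with negative feedback and a Gaussian process input, the DeNOTS analysis bounds the mean squared error of the state by a multiple of $\delta^3/\lambda^2$, where $\delta$ is the observation gap and $\lambda$ is the stability margin. We show that the true worst-case order on fine grids is $\delta^4/\lambda$. Our bound holds for Lipschitz vector fields, on every finite grid and at every time. It remains valid for $\lambda=0$ and for a class of non-Gaussian inputs. On fine grids, however irregular, we match it with a lower bound that applies to every function of the observations. For uniform grids and continuously differentiable fields we also find the exact asymptotic risk, and prove that no estimator has a smaller leading constant than the spline-driven model.

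## 1 Introduction

Neural Controlled Differential Equations (CDEs) interpolate an irregular time series and use the resulting path to drive a hidden state (Kidger et al., 2020). Between observations the interpolant differs from the true signal. How much of this difference reaches the final representation?

Kuleshov et al. (2024) study this question for their DeNOTS model, whose dynamics include Negative Feedback (NF). Their Error Bounds theorem (Theorem 4.5) shows that the error stays bounded as the horizon grows. Combined with a Gaussian Process (GP) estimate of the spline error, it gives their Corollary 4.7:

$$
\frac1n\int_0^T \mathbb E|h(t)-h^*(t)|^2dt\le \frac{4\pi^4\sqrt3}{63}\,\frac{uQL^2\delta^4}{\lambda^2}. \tag{1}
$$

Here $h$ is driven by the spline and $h^*$ by the true signal, $n$ is the number of observations, and the other symbols are defined in Section 2. The left side is an error per observation. On a uniform grid $T\approx n\delta$, so (1) bounds the time average of the mean squared error by a multiple of $\delta^3/\lambda^2$.

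That argument uses only the size of the spline error, and its tightness example is a constant offset. The actual spline error oscillates, so its effects on the state should partly cancel. For linear functionals of the signal this cancellation is classical (Benhenni and Cambanis, 1992; Ritter, 1996). A Neural CDE presents two obstacles. A Lipschitz vector field cannot be linearised with a controlled remainder. Also, the spline depends on future observations, so the error is not adapted to the signal.

We overcome both obstacles. Our contributions are:

- **A stronger bound for the same model.** We gain one power of $\delta$ and one power of $\lambda$ in the leading term, with no extra smoothness of the vector field. We also dispense with the infinite-sequence and monotonicity assumptions behind (1).
- **The worst-case risk on irregular grids.** For fine grids it is proportional, up to absolute constants, to $\sum_i\delta_i^5e^{-2\lambda(T-t_i)}$, where $\delta_i$ are the gaps. Their ratios are unrestricted.
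- **The exact constant.** On uniform grids, and for each continuously differentiable field, the spline-driven state asymptotically attains the Bayes risk.

| | Kuleshov et al. (2024) | This paper |
|---|---|---|
| Mean squared error, fine uniform grid | $O(\delta^3/\lambda^2)$ | $\Theta(\delta^4/\lambda)$ in the worst case |
| Dependence on an irregular grid | Largest gap | Discounted sum over gaps |
| Zero margin, $\lambda=0$ | No | Yes |
| Lower bound for all estimators | No | Yes |

*Table 1: Error bounds for spline-driven Neural CDEs. The first row refers to horizons $T\ge1/\lambda$.*

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Related works are discussed in Appendix A, and the proofs are in Appendix B.

## 2 Method

**Neural CDEs.** A signal $x:[0,T]\to\mathbb R^u$ is observed at times $0=t_1<\dots<t_n=T$. Put $I_i=[t_i,t_{i+1}]$, $\delta_i=t_{i+1}-t_i$ and $\delta=\max_i\delta_i$. Let $\hat x$ be the natural cubic spline through the observations. The computed and the ideal hidden states take values in $\mathbb R^v$ and solve

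$$
h'=g(\hat x,h),\qquad (h^*)'=g(x,h^*),\qquad h(0)=h^*(0)=h_0,
$$

with deterministic $h_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$.

**Negative Feedback.** We use the following condition on the vector field.

**Assumption 2.1.** There are $L\ge0$ and $K\ge\lambda\ge0$ such that, for all arguments,

$$
|g(x_1,h_1)-g(x_2,h_2)|\le L|x_1-x_2|+K|h_1-h_2|,
$$
$$
\langle h_1-h_2,\,g(x,h_1)-g(x,h_2)\rangle\le-\lambda|h_1-h_2|^2 .
$$

The DeNOTS theory treats $g=af(x,h)-bh$, where $f$ has Lipschitz constants $L_x,L_h$, with $a,b,L_h\in(0,1)$ and $aL_h<b$. This is the special case $L=aL_x$, $K=aL_h+b<2$, $\lambda=b-aL_h$. We call $\tau(t)=\min(t,1/\lambda)$ the *memory length*.

**Input process.** Let $W$ be a $u$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$.

**Assumption 2.2.** The signal is adapted and continuously differentiable, and $dx'=\beta\,dt+\sigma\,dW$ with $\sigma>0$ and $\beta$ progressively measurable. For some $\kappa\ge0$ and all $s,t$,

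$$
\|\beta(t)\|_4\le5\sigma\sqrt{u\kappa},\qquad \|\beta(t)-\beta(s)\|_4\le5\sigma\kappa\sqrt{u|t-s|}.
$$

The prior behind (1) is the centred stationary GP with independent coordinates and spectral density $Q/(\omega^4+\omega_0^4)$, where $\omega_0>0$. We call it the *spline GP*. It satisfies Assumption 2.2 with $\sigma^2=16\pi^4Q$ and $\kappa=2\pi\omega_0$ (Appendix B.1). Bound (1) is stated in the limit $\omega_0\to0$, and our upper bounds are uniform in this limit.

Finally, fix any positive number

$$
\Lambda\ge\sqrt u\,\max(K,\kappa).
$$

## 3 Error Bounds

### 3.1 Interpolation error

On an irregular grid, one long gap should not determine the whole bound. We therefore measure gaps locally.

**Definition 3.1.** A *mesh function* is a $\frac14$-Lipschitz function $d:[0,T]\to(0,\infty)$ such that $d\ge\delta_i$ on each $I_i$.

Two examples are the constant $d\equiv\delta$ and

$$
d_*(t)=\max_i\Big(\delta_i-\tfrac14\operatorname{dist}(t,I_i)\Big).
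$$

**Theorem 3.2 (Error Bounds).** *Let Assumptions 2.1 and 2.2 hold. For any grid and any mesh function $d$, put*

$$
V(t)=\int_0^te^{-2\lambda(t-s)}d(s)^4ds,\qquad B(t)=\int_0^te^{-\lambda(t-s)}d(s)^{5/2}ds .
$$

*There is an absolute constant $C$ such that, for all $t\in[0,T]$,*

$$
\mathbb E|h(t)-h^*(t)|^2\le C\,u\sigma^2L^2\big(V(t)+\Lambda^2B(t)^2\big), \tag{2}
$$
$$
B(t)^2\le C\,(\max d)\,\tau(t)\,V(t). \tag{3}
$$

The idea is that, given the past of the signal up to a few gaps ago, the spline and the signal have almost the same conditional law. A Lipschitz function therefore has almost the same conditional mean at both. The remaining fluctuations add up in variance rather than in absolute value.

To state the consequences, define the discounted gap sum

$$
R=\sum_{i=1}^{n-1}\delta_i^5e^{-2\lambda(T-t_i)} .
$$

**Corollary 3.3.** *Under the same assumptions, the following hold with an absolute constant $C$.*

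1. *On every grid and for every $t$,*
$$
\mathbb E|h(t)-h^*(t)|^2\le Cu\sigma^2L^2\,\delta^4\tau(t)\big(1+\Lambda^2\delta\tau(t)\big). \tag{4}
$$
2. *If $\lambda\delta\le1$, then $\mathbb E|h(T)-h^*(T)|^2\le Cu\sigma^2L^2R\,\big(1+\Lambda^2\delta\tau(T)\big)$.*
3. *If the interior observation times form a Poisson process of rate $1/\bar\delta$, independent of the signal, then (4) holds with $\bar\delta$ in place of $\delta$. The expectation now includes the grid.*

On a uniform grid, the ratio of (4) to the time-averaged form of (1) is at most a constant times $\lambda\delta+\Lambda^2\delta^2$. For Poisson sampling the largest gap grows without bound as $T\to\infty$, whereas part 3 is uniform in $T$ whenever $\lambda>0$.

### 3.2 Bound tightness

Let $\mathcal G$ be the $\sigma$-field generated by the observations. The smallest mean squared error of any estimator of $h^*(T)$ is the Bayes risk

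$$
\mathcal R(g)=\mathbb E\big|h^*(T)-\mathbb E[h^*(T)\mid\mathcal G]\big|^2 .
$$

**Theorem 3.4 (Worst-case risk).** *Let $x$ be the spline GP and let $v\ge u$. On every grid with $\Lambda\delta\le1$ and $\Lambda^2\delta\tau(T)\le1$,*

$$
\frac1{722}\,u\sigma^2L^2R\;\le\;\sup_g\mathcal R(g)\;\le\;\sup_g\mathbb E|h(T)-h^*(T)|^2\;\le\;C\,u\sigma^2L^2R .
$$

*Here $C$ is absolute, and the suprema run over the fields satisfying Assumption 2.1 with given $L,K,\lambda$. The same holds for the DeNOTS fields with given $a,b,L_x,L_h$.*

On a uniform grid with $\lambda\delta\le1$, the sum $R$ is of order $\delta^4\tau(T)$. Thus neither exponent in $\delta^4/\lambda$ can be improved, whatever interpolation rule or architecture processes the data.

For an individual field we can say more. Let $J_x(t)$ and $J_h(t)$ be the partial Jacobians of $g$ at $(x(t),h^*(t))$. Let $\Phi$ solve $\partial_t\Phi(t,s)=J_h(t)\Phi(t,s)$ with $\Phi(s,s)=\mathrm{Id}$, and let $|\cdot|_F$ be the Frobenius norm.

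**Theorem 3.5 (Exact constant).** *Let $x$ be the spline GP, and fix $T$ and a field $g$ satisfying Assumption 2.1. Suppose that $g$ is continuously differentiable on an open set which almost surely contains $(x(t),h^*(t))$ for almost every $t$. Then, along uniform grids,*

$$
\lim_{\delta\to0}\frac{\mathbb E|h(T)-h^*(T)|^2}{\delta^4}
=\lim_{\delta\to0}\frac{\mathcal R(g)}{\delta^4}
=\frac{\sigma^2}{720}\,\mathbb E\int_0^T|\Phi(T,t)J_x(t)|_F^2\,dt .
$$

The operator norm of $\Phi(T,t)$ is at most $e^{-\lambda(T-t)}$. In the DeNOTS notation, the limit is therefore at most

$$
\frac{\pi^4}{90}\,\frac{uQ\,a^2L_x^2}{b-aL_h}.
$$

The field $f=L_xx+L_hh$ attains this value as $T\to\infty$.

### 3.3 Long-term memory

Kuleshov et al. (2024) show that a positive margin makes the model forget. A model that needs a long memory must keep $\lambda$ small, and (1) then deteriorates quadratically. With the other parameters fixed, the time-averaged form of (1) keeps the error bounded for memory lengths up to order $\delta^{-3/2}$. Bound (4) does so up to order $\delta^{-5/2}$. It also applies when $\lambda=0$, where the model need not forget at all.

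## 4 Conclusions

Most of the spline error cancels inside a stable Neural CDE, even when the vector field is only Lipschitz. On fine grids, a gap of length $\delta_i$ contributes order $\delta_i^5$ to the worst-case risk, discounted by its age. No other use of the observations gives a better order.

**Limitations and Future Work.** We have not computed the absolute constant in (2), so (1) may be numerically smaller on coarse grids. We do not know whether the second term of (2) is sharp; it can dominate only when $\Lambda^2\delta\tau$ is large. Observations are assumed noiseless and the equation is solved exactly. A solver perturbation $\nu(t)$ of the vector field would add at most $\int_0^te^{-\lambda(t-s)}\|\nu(s)\|_2ds$ to the root mean squared error. State-dependent gates are covered only if the whole field satisfies Assumption 2.1.

# Appendices

## A Related works

**Sampling errors in Neural CDEs.** The closest work is Kuleshov et al. (2024), from which we take the model, the prior and the question. Bleistein and Guilloux (2023) bound the sampling bias of Neural CDEs through continuity of the solution map. Gusev et al. (2026) obtain minimax rates on a fixed horizon for deterministic planar inputs and smooth vector fields. Their equations are driven by the increments of the input, and the error comes from unobserved signed areas. Serov et al. (2026) replace splines by kernel and GP smoothers to reduce solver cost.

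**Integrals of random processes.** For a linear field, $h^*(T)$ is a weighted integral of the signal plus a constant. In that case the rate $\delta^4$ and the constant $1/720$ belong to the theory begun by Sacks and Ylvisaker; see Benhenni and Cambanis (1992) and Ritter (1996). We do not claim the linear case as new, and the lower bound in Theorem 3.4 uses the standard bump functions of that theory. Our contribution is to reach the same order uniformly over nonlinear Lipschitz dynamics, grids and horizons. Altmeyer (2021) studies integrals of non-smooth functions of a sampled process. Theorem 3.5 is in the spirit of exact minimal-error results for stochastic differential equations, such as Müller-Gronbach (2004).

**Regularisation by noise.** Conditioning at dyadic times, and using Gaussian smoothing in place of differentiability, are ideas from stochastic sewing (Lê, 2020; Butkovsky et al., 2021). Gerencsér (2023) applied them to differentiable noise. For Euler schemes, Song et al. (2025) obtain strong order one with such noise, and Moritoki (2026) treats Lipschitz drifts with fractional noise. Lemma B.3 adapts this method to the anticipating spline error, and leads to strong order two. Combining local bias and local variance with contractivity is familiar from Milstein's mean-square analysis of one-step schemes; see Li et al. (2021).

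**Locality of splines.** Exponential decay of spline projections is classical (Demko, 1977). We include a short proof of the version we need.

## B Theory

### B.1 Preliminaries

**The spline GP.** Let $\mathcal D=\partial_t^2+\sqrt2\kappa\,\partial_t+\kappa^2$. The stationary solution of $\mathcal Dx=\sigma\dot W$ has spectral density $\sigma^2/((2\pi\omega)^4+\kappa^4)$ in each coordinate, so it is the spline GP. Its drift is $\beta=-\kappa^2x-\sqrt2\kappa x'$.

In each coordinate, $x(t)$ and $x'(t)$ are independent with variances $\sigma^2/(2\sqrt2\kappa^3)$ and $\sigma^2/(2\sqrt2\kappa)$. Hence $\beta(t)$ has variance $3\kappa\sigma^2/(2\sqrt2)$ per coordinate. Centred Gaussian vectors satisfy $\|\cdot\|_4\le3^{1/4}\|\cdot\|_2$. This gives the first bound of Assumption 2.2, and also the second when $\kappa|t-s|\ge1$. When $\kappa|t-s|\le1$, the second follows by integrating

$$
d\beta=-(\kappa^2x'+\sqrt2\kappa\beta)\,dt-\sqrt2\kappa\sigma\,dW .
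$$

**Conventions.** We write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$. The sign $\lesssim$ hides an absolute constant, except in Appendix B.5.

The case $L=0$ is trivial. Otherwise our statements are invariant under rescaling time, $x$ and $h$. In particular, replacing $t$ by $\Lambda t$ divides $L,K,\lambda,\kappa$ by $\Lambda$ and $\sigma$ by $\Lambda^{3/2}$. We may therefore assume

$$
\Lambda=1,\qquad\sigma=1,\qquad L=u^{-1/2},\qquad\text{so that}\qquad \lambda,K,\kappa\le u^{-1/2}\le1 .
$$

By Assumption 2.1, two solutions which agree at time $s$ and have inputs $x_1,x_2$ satisfy

$$
|h_1(t)-h_2(t)|\le L\int_s^t|x_1-x_2|\,d\rho . \tag{5}
$$

### B.2 Spline interpolation error

We first record how fast the cells can grow. Let $t\in I_j$, and let $\ell_m$ be the largest distance from $t$ to a point of $\bigcup_{|i-j|\le m}I_i$. Definition 3.1 gives $\ell_0\le d(t)$ and $\ell_{m+1}\le\ell_m+d(t)+\ell_m/4$. Hence $d(t)+\ell_m/4\le(5/4)^{m+1}d(t)$, and

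$$
\delta_i+\max_{\rho\in I_i}|\rho-t|\lesssim(5/4)^{|i-j|}d(t). \tag{6}
$$

Let $\mathcal S$ denote natural cubic spline interpolation. Let $\mathcal V$ be the space of continuous functions that are affine on each cell and vanish at $0$ and $T$. Let $\Pi$ be the orthogonal projection of $L^2[0,T]$ onto $\mathcal V$. For $t\in I_j$ define

$$
G_t(\rho)=\frac{(t\wedge\rho-t_j)(t_{j+1}-t\vee\rho)}{\delta_j}\mathbf 1_{I_j}(\rho),\qquad k_t=(\Pi-1)G_t,
$$

and put $\gamma(t)=(2/3)^j+(2/3)^{n-j}$.

**Lemma B.1.** *Every $C^1$ path $f$ satisfies $f(t)-\mathcal Sf(t)=\int_0^Tk_t\,df'$. For $t\in I_j$,*

$$
\|k_t\|_{L^2(I_i)}\lesssim2^{-|i-j|}\delta_j^{3/2}. \tag{7}
$$

*With $d=d(t)$, $r\ge0$ and $\alpha\in\{\frac12,1\}$,*

$$
\|k_t\|_{L^2(\{|\rho-t|\ge r\})}\lesssim\frac{d^3}{(d+r)^{3/2}},\qquad
\int|k_t(\rho)||\rho-t|^\alpha d\rho\lesssim d^{2+\alpha},\qquad
\Big|\int k_t\Big|\lesssim d^2\gamma(t). \tag{8}
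$$

*Proof.* Up to an affine function, $f(t)=\int_0^T(t-\rho)_+df'(\rho)$. The operator $\mathcal S$ is linear, uses finitely many values, and reproduces affine functions. So the stated representation holds with some kernel independent of $f$, and we can identify it on smooth $f$.

We have $(\mathcal Sf)''\in\mathcal V$. Since $f-\mathcal Sf$ vanishes at the nodes, integration by parts gives $(f-\mathcal Sf)''\perp\mathcal V$. Thus $(\mathcal Sf)''=\Pi f''$. As $G_t$ is the Dirichlet Green function of $I_j$,

$$
f(t)-\mathcal Sf(t)=-\langle G_t,(1-\Pi)f''\rangle=\langle k_t,f''\rangle .
$$

Let $H$ map a coefficient vector to the corresponding combination of the $L^2$-normalised hat functions of $\mathcal V$. An affine function with end values $p,q$ on $I_i$ has squared norm $\delta_i(p^2+pq+q^2)/3$, and $|pq|\le(p^2+q^2)/2$. Therefore $H^*H=1+N$, with $N$ tridiagonal and of norm at most $1/2$. It follows that

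$$
\Pi G_t=\sum_{l\ge0}H(-N)^lH^*G_t .
$$

The $l$-th term is supported on the cells with $|i-j|\le l+1$. Its norm is at most $\frac32 2^{-l}\|G_t\|_{L^2}\le2^{-l}\delta_j^{3/2}$. This proves (7).

By (6), a cell meeting $\{|\rho-t|\ge r\}$ satisfies $(5/4)^{|i-j|}\gtrsim1+r/d$. Since $(5/4)^{3/2}<2$, summing (7) gives the first bound in (8). For the second, apply Cauchy–Schwarz on each cell and use (6) and (7).

For the third, let $\chi\in\mathcal V$ equal one at the interior nodes. Since $k_t\perp\mathcal V$, we have $\int k_t=\int k_t(1-\chi)$. The function $1-\chi$ takes values in $[0,1]$ and is supported on $I_1\cup I_{n-1}$. On any cell, $\int_{I_i}|k_t|\lesssim d^2(\sqrt5/4)^{|i-j|}$, and $\sqrt5/4<2/3$. ∎

We can now write $\hat x=x-\varepsilon-\mu$, where

$$
\varepsilon(t)=\int_0^Tk_t\,dW,\qquad \mu(t)=\int_0^Tk_t(\rho)\beta(\rho)\,d\rho .
$$

Splitting $\beta(\rho)=\beta(t)+(\beta(\rho)-\beta(t))$ and using (8), we get

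$$
\|\varepsilon(t)\|_4\lesssim\sqrt u\,d(t)^{3/2},\qquad \|\mu(t)\|_2\lesssim\sqrt u\,\big(d(t)^{5/2}+d(t)^2\gamma(t)\big). \tag{9}
$$

The error $\Delta=h-h^*$ solves

$$
\Delta'=g(\hat x,h^*+\Delta)-g(\hat x,h^*)+\xi_0+\xi_1,\qquad\Delta(0)=0, \tag{10}
$$

where

$$
\xi_0=g(x-\varepsilon,h^*)-g(x,h^*),\qquad \xi_1=g(\hat x,h^*)-g(x-\varepsilon,h^*).
$$

By (9),

$$
\|\xi_0(t)\|_2\lesssim d(t)^{3/2},\qquad\|\xi_1(t)\|_2\lesssim d(t)^{5/2}+d(t)^2\gamma(t). \tag{11}
$$

### B.3 Error Bounds

We show that $\xi_0$ has a small conditional mean, while $\Delta$ is well predicted from the past. Together these facts make their correlation small.

**Lemma B.2.** *Let $Z$ be standard normal in $\mathbb R^u$, and let $m\in\mathbb R^u$, $p>0$, $q\ge0$. For $\varphi:\mathbb R^u\to\mathbb R^v$, put $D=|\mathbb E\varphi(m+qZ)-\mathbb E\varphi(pZ)|$. For Lipschitz and for bounded measurable $\varphi$, respectively,*

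$$
D\le\operatorname{Lip}(\varphi)\Big(|m|+\sqrt u\,\frac{|q^2-p^2|}{p}\Big),\qquad
D\lesssim\sup|\varphi|\,\Big(\frac{|m|}p+\sqrt u\,\frac{|q^2-p^2|}{p^2}\Big).
$$

*Proof.* The first bound follows from $\mathbb E|Z|\le\sqrt u$ and $|q-p|\le|q^2-p^2|/p$. For the second, put $z=q^2/p^2-1$. If $|z|>1/2$, use $D\le2\sup|\varphi|$. Otherwise the Kullback–Leibler divergence of the first Gaussian law from the second is

$$
\frac{|m|^2}{2p^2}+\frac u2\big(z-\log(1+z)\big)\le\frac{|m|^2}{2p^2}+\frac{uz^2}2,
$$

and Pinsker's inequality applies. ∎

Define

$$
\psi(d,r)=\frac{d^3}{(d+r)^{3/2}}+\frac{d^{5/2}}{(d+r)^{1/2}} .
$$

This function increases in $d$, decreases in $r$, and satisfies

$$
\psi(d,r/2)\lesssim\psi(d,r),\qquad\int_0^1\psi(d,r)\,dr\le4d^{5/2}. \tag{12}
$$

**Lemma B.3 (Conditional mean).** *For $0\le r\le\min(t,1)$, we have $\|\mathbb E_{t-r}\xi_0(t)\|_2\lesssim\psi(d(t),r)$.*

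*Proof.* Write $d=d(t)$. If $r\le d$, the claim follows from (11). Assume $d<r\le1$.

*Predicting the vector field.* Put $X=\int_0^t(t-\rho)\,dW(\rho)$. For $s\in[t-r,t]$ let

$$
y_s=x(0)+tx'(0)+\int_0^t(t-\rho)\beta(\rho\wedge s)\,d\rho .
$$

Let $\bar h_s$ be the value at time $t$ of the solution started from $h^*(s)$ at time $s$ and driven by the tangent line $x(s)+(\rho-s)x'(s)$. Then

$$
\varphi_s(z)=g(y_s+z,\bar h_s)
$$

is an $\mathcal F_s$-measurable, $L$-Lipschitz function of $z$. Note that $y_t+X=x(t)$ and $\bar h_t=h^*(t)$.

Assumption 2.2 gives $\|y_t-y_s\|_4\lesssim\sqrt u\,\kappa(t-s)^{5/2}$. On $[s,t]$, the signal differs from its tangent line by $\lesssim\sqrt u(t-s)^{3/2}$ in $\|\cdot\|_4$. By (5), $\|\bar h_t-\bar h_s\|_4\lesssim(t-s)^{5/2}$. Consequently

$$
\Big\|\sup_z|\varphi_t(z)-\varphi_s(z)|\Big\|_4\lesssim(\kappa+K)(t-s)^{5/2}\lesssim u^{-1/2}(t-s)^{5/2}. \tag{13}
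$$

*Comparing conditional laws.* For a function $\varphi$, write $[\varphi]=\varphi(X-\varepsilon(t))-\varphi(X)$. Then $\xi_0(t)=[\varphi_t]$. Given $\mathcal F_s$ with $s<t$, the vectors $X$ and $X-\varepsilon(t)$ are isotropic Gaussians. Their variances per coordinate are

$$
p^2=\frac{(t-s)^3}3,\qquad q^2=\int_s^T\big((t-\rho)_+-k_t(\rho)\big)^2d\rho,
$$

and their means differ by $m=-\int_0^sk_t\,dW$. By (8),

$$
|q^2-p^2|\le\|k_t\|_{L^2}^2+2\int|k_t(\rho)||t-\rho|\,d\rho\lesssim d^3,\qquad
\|m\|_4\lesssim\sqrt u\,d^3(t-s)^{-3/2}.
$$

Apply Lemma B.2 conditionally. For an $\mathcal F_s$-measurable function $\varphi$, we obtain

$$
\|\mathbb E_s[\varphi]\|_2\lesssim d^3(t-s)^{-3/2}\quad\text{if }\varphi\text{ is }L\text{-Lipschitz}, \tag{14}
$$

and, using Hölder's inequality,

$$
\|\mathbb E_s[\varphi]\|_2\lesssim\sqrt u\,d^3(t-s)^{-3}\,\big\|\sup|\varphi|\big\|_4 . \tag{15}
$$

*Summing over scales.* Put $r_j=2^{-j}r$ and $s_j=t-r_j$, and choose $J$ with $d\le r_J<2d$. Then

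$$
\xi_0(t)=[\varphi_{s_0}]+\sum_{j=1}^J[\varphi_{s_j}-\varphi_{s_{j-1}}]+[\varphi_t-\varphi_{s_J}].
$$

Apply $\mathbb E_{s_0}$. Bound the first term by (14) and the last by (13). In the $j$-th term, condition on $\mathcal F_{s_j}$ first and use (15) with (13). This gives

$$
\|\mathbb E_{s_0}\xi_0(t)\|_2\lesssim d^3r^{-3/2}+\sum_{j=1}^Jd^3r_j^{-1/2}+d^{5/2}\lesssim d^3r^{-3/2}+d^{5/2}.
$$

Since $d<r\le1$, the right side is $\lesssim\psi(d,r)$. ∎

Put $w(t)=\|\Delta(t)\|_2+d(t)^{3/2}$.

**Lemma B.4 (Predicting the error).** *Let $d(t)\le1$ and $(t-1)_+\le s\le t$. Then $\|\Delta(t)-\Delta(s)\|_2\lesssim\int_s^tw$. If also $s=0$ or $t-s\ge d(t)$, then*

$$
\|\Delta(t)-\mathbb E_s\Delta(t)\|_2\lesssim\int_s^tw .
$$

*Proof.* On $[s,t]$ we have $d\le5/4$. Hence (10) and (11) give $\|\Delta'\|_2\lesssim w$ there. This proves the first claim, and the second when $s=0$.

Let $s>0$ and $t-s\ge d(t)$. It suffices to approximate $\Delta(s)$ by an $\mathcal F_s$-measurable vector. Let $x^s$ agree with $x$ up to time $s$ and follow its tangent line afterwards. The spline $\mathcal Sx^s$ is $\mathcal F_s$-measurable. By Lemma B.1, for $\rho\le s$,

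$$
\mathcal Sx^s(\rho)-\hat x(\rho)=\int_s^Tk_\rho\,dx' .
$$

Suppose $s\in I_j$ and $\rho\in I_i$ with $i\le j$. We bound the Brownian and drift parts on each cell by (7), and then use (6) with $d(s)\le5/4$:

$$
\|\mathcal Sx^s(\rho)-\hat x(\rho)\|_2\lesssim\sqrt u\sum_{l\ge j}2^{-(l-i)}\delta_i^{3/2}(1+\delta_l^{1/2})\lesssim\sqrt u\,2^{-(j-i)}\delta_i^{3/2}.
$$

Let $h^s$ be the solution driven by $\mathcal Sx^s$. By (5), (6) and $(5/4)^{5/2}<2$,

$$
\|h(s)-h^s(s)\|_2\lesssim\sum_{i\le j}2^{-(j-i)}\delta_i^{5/2}\lesssim d(s)^{5/2}.
$$

So the $\mathcal F_s$-measurable vector $h^s(s)-h^*(s)$ approximates $\Delta(s)$ with error $\lesssim d(s)^{5/2}$.

Finally, $d(s)\le d(t)+(t-s)/4\le\frac54(t-s)$. Thus $[s,s+d(s)/2]\subset[s,t]$, and $d\ge d(s)/2$ on the smaller interval. Hence $d(s)^{5/2}\lesssim\int_s^tw$. ∎

**Lemma B.5 (Correlation).** *For every $t$,*

$$
|\mathbb E\langle\Delta(t),\xi_0(t)\rangle|\lesssim\|\Delta(t)\|_2\,d(t)^{5/2}+\int_{(t-1)_+}^tw(\rho)\,\psi(d(t),t-\rho)\,d\rho .
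$$

*Proof.* Write $d=d(t)$. If $d>1$, use Cauchy–Schwarz and (11).

Otherwise put $r_j=2^{-j}\min(t,1)$ and $s_j=t-r_j$. Let $J\ge0$ be the first index with $r_J<2d$. Lemma B.4 applies at each $s_j$ with $j\le J$. Let $P_j=\mathbb E_{s_j}$ for $j\le J$, and let $P_{J+1}$ be the identity. Omitting the argument $t$,

$$
\mathbb E\langle\Delta,\xi_0\rangle=\mathbb E\langle P_0\Delta,P_0\xi_0\rangle+\sum_{j=0}^J\mathbb E\langle(P_{j+1}-P_j)\Delta,\,P_{j+1}\xi_0\rangle .
$$

Lemma B.4 gives $\|(P_{j+1}-P_j)\Delta\|_2\lesssim\int_{s_j}^tw$. We also have $\|P_{j+1}\xi_0\|_2\lesssim\psi(d,r_j)$. For $j<J$ this follows from Lemma B.3 and (12). For $j=J$ it follows from (11) and $r_J<2d$.

If $t\ge1$, the first term is $\lesssim\|\Delta\|_2\psi(d,1)\lesssim\|\Delta\|_2d^{5/2}$. If $t<1$, then $\|\Delta\|_2\lesssim\int_0^tw$, so the first term obeys the same bound as the summand $j=0$.

It remains to note that

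$$
\sum_{j=0}^J\psi(d,r_j)\int_{s_j}^tw=\int_{s_0}^tw(\rho)\sum_{j\le J:\ r_j\ge t-\rho}\psi(d,r_j)\,d\rho,
$$

and that the inner sum is $\lesssim\psi(d,t-\rho)$. For $J=0$ this is monotonicity. For $J\ge1$ all the $r_j$ are at least $d$, so the terms decay geometrically as $r_j$ grows. ∎

**Proof of Theorem 3.2.** Fix $t>0$ and put

$$
M=\sup_{s\le t}e^{\lambda s}\|\Delta(s)\|_2,\qquad
\tilde V=\int_0^te^{2\lambda s}d(s)^4ds,\qquad
\tilde B=\int_0^te^{\lambda s}d(s)^{5/2}ds .
$$

By (5) and (9), $M$ is finite. Assumption 2.1 and (10) give $(|\Delta|^2)'\le-2\lambda|\Delta|^2+2\langle\Delta,\xi_0+\xi_1\rangle$. We integrate, take expectations, and apply (11) and Lemma B.5:

$$
M^2\lesssim M\tilde B+M\int_0^te^{\lambda s}d(s)^2\gamma(s)\,ds+\int_0^te^{2\lambda s}\int_{(s-1)_+}^sw(\rho)\psi(d(s),s-\rho)\,d\rho\,ds .
$$

Consider the single integral. The set $\{d>1\}$ contributes $\lesssim\tilde B$. Every cell meeting $\{d\le1\}$ has length at most one, so $\int_{\{d\le1\}}\gamma^2\lesssim1$. By Cauchy–Schwarz, that set contributes $\lesssim\tilde V^{1/2}$.

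In the double integral, $e^{\lambda(s-\rho)}\le e$. By (12), the part $\|\Delta(\rho)\|_2$ of $w(\rho)$ contributes $\lesssim M\tilde B$. For the other part, monotonicity in $d$ gives

$$
d(\rho)^{3/2}\psi(d(s),s-\rho)\le d(s)^{3/2}\psi(d(s),s-\rho)+d(\rho)^{3/2}\psi(d(\rho),s-\rho).
$$

Integrate the first summand in $\rho$ first, and the second in $s$ first. By (12), each contributes $\lesssim\tilde V$.

Altogether $M^2\lesssim M\tilde B+M\tilde V^{1/2}+\tilde V$, so $M^2\lesssim\tilde V+\tilde B^2$. Multiplying by $e^{-2\lambda t}$ proves (2).

For (3), let $\bar d=\max d$. Cauchy–Schwarz gives $B^2\le\bar d\,tV$. If $\lambda>0$, then $V\le\bar d^4/\lambda$, so we can define $S\ge0$ by $V=e^{-2\lambda S}\bar d^4/\lambda$. The times with $t-s>S$ contribute at most $e^{-\lambda S}\bar d^{5/2}/\lambda$ to $B$. By Hölder's inequality, the other times contribute at most

$$
V^{5/8}\Big(\int_0^Se^{2\lambda r/3}dr\Big)^{3/8}\lesssim e^{-\lambda S}\bar d^{5/2}/\lambda .
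$$

Hence $B^2\lesssim\bar d\,V/\lambda$, which completes the proof. ∎

**Proof of Corollary 3.3.** For part 1, take $d\equiv\delta$.

For part 2, take $d=d_*$. Then $\max d_*=\delta$ and

$$
d_*(s)^4\le\sum_i\delta_i^4\,\mathbf 1\{\operatorname{dist}(s,I_i)\le4\delta_i\}.
$$

The $i$-th set has length at most $9\delta_i$, and on it $\lambda(s-t_i)\le5\lambda\delta_i\le5$. Therefore $V(T)\lesssim R$.

For part 3, condition on the grid and take $d=d_*$. If $d_*(s)>y$, some cell has $\delta_i>y$ and $\operatorname{dist}(s,I_i)\le4\delta_i$. Choose $m\ge0$ so that $\ell=2^my$ satisfies $\ell<\delta_i\le2\ell$. This cell lies in $[s-10\ell,s+10\ell]$. It contains one of the 40 open intervals of length $\ell/2$ that tile this window, and that interval lies in $(0,T)$ and has no Poisson point. Thus

$$
\mathbb P(d_*(s)>y)\le40\sum_{m\ge0}\exp(-2^{m-1}y/\bar\delta).
$$

Integrating gives $\mathbb Ed_*(s)^p\lesssim\bar\delta^p$ for $p=4,5$. Hence $\mathbb EV(t)\lesssim\bar\delta^4\tau(t)$, and Minkowski's inequality gives $\mathbb EB(t)^2\lesssim\bar\delta^5\tau(t)^2$. ∎

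### B.4 Bound tightness

**Lemma B.6.** *Let $x$ be the spline GP and let $\phi\ge0$ be bounded, measurable and deterministic. Each coordinate $U$ of $\int_0^T\phi x\,dt$ satisfies*

$$
\mathbb E\big(U-\mathbb E[U\mid\mathcal G]\big)^2\ge\frac1{720}\sum_i\frac{\delta_i^5\,\inf_{I_i}\phi^2}{1+\kappa^4\delta_i^4/504}.
$$

*Proof.* Work in one coordinate. Let $f_i(t)=(t-t_i)^2(t_{i+1}-t)^2/24$ on $I_i$, and $f_i=0$ elsewhere. Then

$$
\int f_i=\int(f_i'')^2=\frac{\delta_i^5}{720},\qquad\int f_i^2=\frac{\delta_i^9}{720\cdot504}.
$$

The Gaussian variables $\zeta_i=\int\mathcal Df_i\,dW$ are independent of one another. Integration by parts gives

$$
\mathbb E\zeta_i^2=\int\big((f_i'')^2+\kappa^4f_i^2\big)=\frac{\delta_i^5}{720}\Big(1+\frac{\kappa^4\delta_i^4}{504}\Big).
$$

The signal is an $\mathcal F_0$-measurable term plus the convolution of $dW$ with the impulse response of $\mathcal D$. Since $f_i(0)=f_i'(0)=0$, we get $\mathbb E[\zeta_ix(t)]=f_i(t)$. This vanishes at every node, so $\zeta_i$ is independent of $\mathcal G$.

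The covariance of $U-\mathbb E[U\mid\mathcal G]$ with $\zeta_i$ is therefore $\int\phi f_i\ge\inf_{I_i}\phi\cdot\delta_i^5/720$. Bessel's inequality finishes the proof. ∎

**Proof of Theorem 3.4.** The last inequality is part 2 of Corollary 3.3, since $\lambda\le\Lambda$. The middle one holds because $h(T)$ is $\mathcal G$-measurable.

For the first, take $g(x,h)=Lx-\lambda h$, padding $x$ with zeros if $v>u$. This is the DeNOTS field with $f=L_xx+L_hh$. Its ideal state is

$$
h^*(T)=e^{-\lambda T}h_0+L\int_0^Te^{-\lambda(T-t)}x(t)\,dt .
$$

Apply Lemma B.6 to each of the $u$ input coordinates, using $\kappa\delta\le1$ and $720\cdot505/504<722$. ∎

### B.5 Exact constant

We prove Theorem 3.5, taking $d\equiv\delta\le1$. In this subsection constants may depend on $T$, $u$, $v$, $\kappa$ and $g$. They do not depend on $\delta$, nor, unless marked, on the parameter $\theta$ introduced below. We set $J_x=J_h=0$ outside the open set in the theorem. Both Jacobians are then bounded, adapted functionals of $x$.

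**Step 1: the integrated spline error.** Put

$$
Y(t)=\delta^{-2}\int_0^t\varepsilon(s)\,ds=\int_0^Tm_t\,dW,\qquad m_t=\delta^{-2}\int_0^tk_s\,ds .
$$

Let $b_2$ be the 1-periodic function equal to $(z^2-z+1/6)/2$ on $[0,1]$. On this interval it is orthogonal to affine functions, and $\int_0^1b_2^2=1/720$. If $t$ is a node, direct integration gives

$$
\delta^{-2}\int_0^tG_s(\rho)\,ds=\mathbf 1_{[0,t]}(\rho)\big(\tfrac1{12}-b_2(\rho/\delta)\big).
$$

The projection $\Pi$ annihilates the second term. The indicator $\mathbf 1_{[0,t]}$ lies within $O(\delta^{1/2})$ of $\mathcal V$ in $L^2$. For general $t$, the last partial cell contributes $O(\delta^{1/2})$ to $m_t$ by (7). So, uniformly in $t$,

$$
\big\|m_t-\mathbf 1_{[0,t]}b_2(\cdot/\delta)\big\|_{L^2}\lesssim\delta^{1/2}.
$$

Consequently $\|Y(t)\|_4\lesssim1$, $\langle m_s,m_t\rangle\to(s\wedge t)/720$, and $m_t\to0$ weakly in $L^2[0,T]$.

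We claim that every bounded $\sigma(x)$-measurable random variable $F$ satisfies

$$
\mathbb E[F\,Y_i(s)Y_j(t)]\to\mathbb E[F]\,\mathbf 1_{i=j}\frac{s\wedge t}{720},\qquad
\big\|\mathbb E[F\,Y(t)\mid\mathcal G]\big\|_2\to0 . \tag{16}
$$

The centred product $Y_i(s)Y_j(t)-\mathbb E[Y_i(s)Y_j(t)]$ is a double Wiener integral whose kernel tends weakly to zero. The double integral is a bounded linear map, so this product tends weakly to zero in $L^2(\mathbb P)$. This proves the first limit.

For the second, begin with $F=1$. By (9) and $\int\gamma\lesssim\delta$,

$$
Y(t)=\delta^{-2}\int_0^t(x-\hat x)\,ds+o(1)\quad\text{in }L^2(\mathbb P).
$$

The spline is $\mathcal G$-measurable. Lemma B.6 with $\phi=\mathbf 1_{[0,t]}$ therefore gives

$$
\liminf_{\delta\to0}\mathbb E\big(Y_i(t)-\mathbb E[Y_i(t)\mid\mathcal G]\big)^2\ge t/720 .
$$

But $\mathbb EY_i(t)^2\to t/720$, so $\|\mathbb E[Y(t)\mid\mathcal G]\|_2\to0$.

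A general $F$ can be approximated in $L^4$ by bounded continuous functions of finitely many values of $x$. By path continuity, these values can be replaced by the values at the nearest nodes. Hence $\|F-\mathbb E[F\mid\mathcal G]\|_4\to0$. Split $F$ into $\mathbb E[F\mid\mathcal G]$ and the remainder. The case $F=1$ and Hölder's inequality then give the second limit in (16).

**Step 2: linearisation in the input.** For $\theta\in(0,1)$ define

$$
J_\theta(t)=\frac1\theta\int_{t-2\theta}^{t-\theta}J_x(s)\,ds,
$$

with $J_x=0$ at negative times. This process is bounded, and Lipschitz with a deterministic constant depending on $\theta$. Its value at $t$ is $\mathcal F_{(t-\theta)_+}$-measurable. By Lebesgue differentiation and bounded convergence,

$$
\alpha_\theta:=\int_0^T\|J_\theta(t)-J_x(t)\|_4\,dt\to0\quad\text{as }\theta\to0 .
$$

Put $\eta=\xi_0+J_\theta\varepsilon$. For almost every $t$, the ratio $|\xi_0+J_x\varepsilon|/|\varepsilon|$ is bounded and tends to zero in probability; we read $0/0$ as $0$. Hölder's inequality, (9) and dominated convergence give

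$$
\limsup_{\delta\to0}\delta^{-3/2}\int_0^T\|\eta(t)\|_2\,dt\lesssim\alpha_\theta . \tag{17}
$$

Let $s<t$ and $c=(s+t)/2$. We claim that

$$
\|\mathbb E_c\eta(t)\|_2+\|\eta(s)-\mathbb E_c\eta(s)\|_2\lesssim\psi\big(\delta,(t-s)\wedge1\big)+\delta^3\theta^{-3/2}=:\bar\psi(t-s).
$$

For $\mathbb E_c\xi_0(t)$, use Lemma B.3 and the tower property. For $\mathbb E_c[J_\theta(t)\varepsilon(t)]$, condition first at time $\max(c,t-\theta)$, when $J_\theta(t)$ is known, and use the tail bound in (8). Finally, $\eta(s)$ is an $\mathcal F_s$-measurable, $2L$-Lipschitz function of $\varepsilon(s)$. Replacing $\varepsilon(s)$ by $\int_0^ck_s\,dW$ and using the same tail bound controls the second norm. This proves the claim.

Splitting $\eta(s)$ into $\mathbb E_c\eta(s)$ and the remainder, we obtain

$$
|\mathbb E\langle\eta(s),\eta(t)\rangle|\lesssim\big(\|\eta(s)\|_2+\|\eta(t)\|_2\big)\bar\psi(t-s).
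$$

For $\delta\le\theta^3$ we have $\int_0^T\bar\psi\lesssim\delta^{5/2}$. Integrating in $s$ and $t$ and using (17),

$$
\limsup_{\delta\to0}\delta^{-4}\sup_{t\le T}\Big\|\int_0^t\eta\Big\|_2^2\lesssim\alpha_\theta . \tag{18}
$$

**Step 3: linearisation in the state.** Let $\Delta_\theta$ solve $\Delta_\theta'=J_h\Delta_\theta-J_\theta\varepsilon$ with $\Delta_\theta(0)=0$. Put $\Gamma_t(s)=\Phi(t,s)J_\theta(s)$. This matrix does not depend on the grid. It is bounded and Lipschitz in $s$, with deterministic constants. Variation of constants and integration by parts give

$$
\delta^{-2}\Delta_\theta(t)=-\Gamma_t(t)Y(t)+\int_0^t\partial_s\Gamma_t(s)\,Y(s)\,ds . \tag{19}
$$

In particular, $\|\Delta_\theta(t)\|_4\le C_\theta\delta^2$. Define

$$
\varrho=g(\hat x,h^*+\Delta_\theta)-g(\hat x,h^*)-J_h\Delta_\theta .
$$

For almost every $t$, the field is almost surely continuously differentiable near $(x(t),h^*(t))$. So $|\varrho|/|\Delta_\theta|$, which is at most $2K$, tends to zero in probability. Hence $\int_0^T\|\varrho\|_2=o(\delta^2)$ for fixed $\theta$. By (11), also $\int_0^T\|\xi_1\|_2=O(\delta^{5/2})$.

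Subtracting the equation for $\Delta_\theta$ from (10) gives

$$
(\Delta-\Delta_\theta)'=g(\hat x,h^*+\Delta)-g(\hat x,h^*+\Delta_\theta)+\varrho+\xi_1+\eta .
$$

The first difference on the right is at most $K|\Delta-\Delta_\theta|$ in norm. Integrate, and apply (18) and Gronwall's inequality:

$$
\limsup_{\delta\to0}\delta^{-2}\|\Delta(T)-\Delta_\theta(T)\|_2\lesssim\alpha_\theta^{1/2}. \tag{20}
$$

**Step 4: the two limits.** Square (19) at $t=T$. By the first limit in (16) and dominated convergence, the expectation converges to its value with $Y$ replaced by a Brownian motion of variance $1/720$ per unit time, independent of $x$. Undoing the integration by parts and using the Itô isometry, we get

$$
\delta^{-4}\mathbb E|\Delta_\theta(T)|^2\to\frac1{720}\,\mathbb E\int_0^T|\Phi(T,s)J_\theta(s)|_F^2\,ds .
$$

Letting $\theta\to0$ and using (20) gives the asserted limit of $\delta^{-4}\mathbb E|\Delta(T)|^2$.

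Similarly, (19) and the second limit in (16) give $\|\mathbb E[\Delta_\theta(T)\mid\mathcal G]\|_2=o(\delta^2)$ for each $\theta$. By (20), the same holds for $\Delta(T)$. Since $h(T)$ is $\mathcal G$-measurable,

$$
\mathcal R(g)=\mathbb E|\Delta(T)|^2-\mathbb E\big|\mathbb E[\Delta(T)\mid\mathcal G]\big|^2=\mathbb E|\Delta(T)|^2+o(\delta^4).
$$

This proves Theorem 3.5. ∎
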